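# When Does Common Event Tethering Beat Ridge? A Sharp Threshold and an Optimal Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Common event tethering (CET) fits a logistic model for a rare outcome by shrinking its slopes toward those of a more common outcome recorded on the same patients. Lanners et al. [2024] gave a sufficient condition for CET to beat ridge regression with the same penalty. Their argument uses a first-order approximation, commuting Hessians and independence of the two fits. We derive the exact asymptotic error of CET for arbitrarily dependent labels and non-Gaussian features, allowing misspecification and more features than rare events. When both events are infrequent, the number of rare events per feature is bounded and the slopes are randomly oriented, we obtain a sharp threshold. Optimally tuned CET beats optimally tuned ridge if and only if, in the limit,
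$$\frac{\theta_1'\theta_2}{\|\theta_1\|^2}>P(\text{rare event}\mid\text{common event}).$$
We also give a tuning-free estimator that beats ridge on both sides of this threshold, and we prove that its worst-case error is the smallest possible, including the constant.

## 1 INTRODUCTION

A clinical dataset can be very large and still contain only a few dozen cases of the outcome of interest. Lanners et al. [2024] proposed tethering the model for such an outcome to the model for a related, more frequent one. Their main result, Theorem 4.2 of that paper, gives a condition under which a two-step version of CET has smaller asymptotic mean-squared error (MSE) than ridge logistic regression (LR).

That result leaves three issues open. First, its proof treats the two fits as independent, although related conditions tend to occur in the same patients. Second, it expands the likelihood around the true parameter, which is not justified when there are few events per feature. Third, it compares the two methods at a shared penalty. It therefore does not say whether CET beats a well-tuned ridge, or whether another method beats both.

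**Contributions.** We address all three issues.

- We find the asymptotic error of two-step CET without commutation, independence or correct specification (Theorem 4.1). Label dependence adds a term that can reverse the earlier conclusion (Corollary 4.2).
- We prove a necessary and sufficient condition for tuned CET to beat tuned ridge (Theorem 4.3). It does not involve the feature distribution or the number of events per feature, and it also applies to jointly fitted CET.
- We construct a tuning-free estimator and prove a matching lower bound over all estimators (Theorem 4.4).

Section 2 gives the setup and earlier work, Section 3 defines the estimators, and Section 4 states the results. All proofs are in Appendix A.

## 2 SETUP AND RELATED WORK

We observe $n$ independent copies of $(x,y_1,y_2)\in\mathbb R^p\times\{0,1\}^2$. The dimension and the distribution may change with $n$. Let
$$\pi_j=P(y_j=1),\qquad n_j=n\pi_j,\qquad n_{12}=nP(y_1=y_2=1).$$
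We write $\sigma$ for the sigmoid, $\ell(t,y)=\log(1+e^t)-yt$ for the logistic loss, and $\tilde x=(1,x)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

**Assumption A.** The following hold for a fixed constant $K$.

1. $\pi_1\le\pi_2\le1/2$, $n_1\to\infty$ and $p/n\to0$.
2. $\mathbb Ex=0$, $\Sigma=\mathrm{Cov}(x)\succeq I/K$ and $\mathbb Ee^{v'x}\le e^{K\|v\|^2}$ for all $v$. Also $\mathrm{Var}(x'Mx)\le\epsilon_pp^2\|M\|^2$ for all matrices $M$, where $\epsilon_p\to0$ as $p\to\infty$.
3. $\mathbb E[P(y_j=1\mid x)^2]\le K\pi_j^2$, and $\mathbb E\,\ell(\alpha+\theta'x,y_j)$ has a minimizer $(\alpha_j,\theta_j)$ with $\|\theta_j\|\le K$.

Our target is $\theta_1$, which is the true slope when the logistic model holds. The dependence between $y_1$ and $y_2$ is unrestricted. The condition on quadratic forms, taken from Bai and Zhou [2008], is vacuous for bounded $p$. It holds when $x=\Sigma^{1/2}z$ and $z$ has independent, uniformly sub-Gaussian entries, which may be discrete.

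### 2.1 LOGISTIC REGRESSION WITH RARE EVENTS

The analysis of Lanners et al. [2024] follows the ridge expansion of le Cessie and van Houwelingen [1992]. In fixed dimension, Owen [2007] showed that highly imbalanced LR reduces to exponential tilting of the feature distribution, and Wang [2020] obtained the rate $n_1^{-1/2}$. We use Owen's viewpoint in growing dimension. Classical formulas fail when $p$ is proportional to $n$ [Sur and Candès, 2019], so the condition $p/n\to0$ cannot simply be dropped.

### 2.2 TRANSFER AND MULTI-TASK LEARNING

The closest threshold results concern separate, independent datasets. In linear regression, Dar et al. [2024] compare tuned transfer with tuned ridge, and Hedges [2025] gives an exact criterion at a shared penalty. Dhifallah and Lu [2021] characterize transfer for convex losses, including the logistic loss, with standard Gaussian features and $p\asymp n$. Their closed-form thresholds are for squared loss. Nguyen and Couillet [2023] compute multi-task Bayes risks for Gaussian mixtures.

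Jing et al. [2026] give tuning-free shrinkage rules that improve on the target-only estimator, again with independent datasets. Wang et al. [2026] borrow from an auxiliary outcome on the same patients in Cox regression, but their variance comparison assumes orthogonal scores.

### 2.3 OTHER APPROACHES

In Gaussian multi-trait models, it is known that the value of a second trait depends on the mismatch between signal and noise covariances [Thompson and Meyer, 1986]. The matrix shrinkage we use follows Efron and Morris [1972] and Brown and Zidek [1980], and Turley et al. [2018] apply related corrections to overlapping genetic studies. We do not claim this Gaussian algebra as new. We prove that it governs tethered logistic fits even when they are inconsistent, identify the noise covariance from case overlap, and establish optimality for binary outcomes.

## 3 COMMON EVENT TETHERING

### 3.1 TWO-STEP AND JOINT CET

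Unlike the analysis of Lanners et al. [2024], we leave intercepts unpenalized, since they diverge as events become rare. Define
$$L_j(\theta)=\inf_\alpha\sum_{i=1}^n\ell(\alpha+\theta'x_i,y_{ij}),\qquad J_{j,s}(\phi)=\arg\min_\theta\Big\{L_j(\theta)+\frac s2\|\theta-\phi\|^2\Big\}.$$
We call $\phi$ the anchor and set $J_{j,\infty}(\phi)=\phi$. For $s=0$ we obtain the maximum likelihood slope, denoted $Z_j$. Estimators are defined arbitrarily when a minimizer does not exist.

*Two-step CET* is
$$\hat\theta_1(s,k)=J_{1,s}\big(J_{2,k}(0)\big),$$
and ridge LR is the case $k=\infty$. *Joint CET* is the first component of the minimizer of
$$L_1(\theta)+L_2(\phi)+\tfrac s2\|\theta-\phi\|^2+\tfrac k2(\|\theta\|^2+\|\phi\|^2).$$

### 3.2 OVERLAP-CORRECTED TETHERING

Let $\hat n_1,\hat n_2,\hat n_{12}$ be the observed counts, let $\hat\Sigma=n^{-1}\sum_ix_ix_i'$, and let $Z=(Z_1,Z_2)\in\mathbb R^{p\times2}$. With $\iota=(1,0)'$, put
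$$\hat V=p\begin{pmatrix}1/\hat n_1&\hat n_{12}/(\hat n_1\hat n_2)\\ \hat n_{12}/(\hat n_1\hat n_2)&1/\hat n_2\end{pmatrix},\qquad \hat G=Z'Z-\frac{\operatorname{tr}\hat\Sigma^{-1}}p\hat V,$$
$$\hat h(\lambda)=(\hat G+\hat V/\lambda)^{-1}\hat G\iota .$$
The *overlap-corrected* estimator applies the two components of $\hat h$ to the eigenvalues of $\hat\Sigma$:
$$\hat\theta_{\rm OC}=\hat h_1(\hat\Sigma)Z_1+\hat h_2(\hat\Sigma)Z_2 .$$
It requires two ordinary logistic fits and no tuning.

## 4 THEORETICAL RESULTS

### 4.1 TWO-STEP ASYMPTOTIC PROPERTIES

We expand around the penalized population solution. Let $(\alpha_j^*,\theta_j^*)$, $j=1,2$, be the result of the two-step procedure with each sum replaced by its expectation. We call these points *centers*. With $\eta_j=\alpha_j^*+x'\theta_j^*$, define
$$w_j=\sigma'(\eta_j),\qquad e_j=y_j-\sigma(\eta_j),\qquad m_j=\mathbb E[w_jx]/\mathbb Ew_j,$$
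$$\Omega_j=n\mathbb E[w_j(x-m_j)(x-m_j)'],\qquad S_j=\sum_ie_{ij}(x_i-m_j)-n\mathbb E[e_j(x-m_j)].\tag{1}$$
Set $B_{jl}=\mathbb E[S_jS_l']$, $A=(\Omega_1+sI)^{-1}$ and $F=(\Omega_2+kI)^{-1}$.

**Theorem 4.1 (Two-Step CET Error).** *Suppose Assumption A holds. Let $s\in[0,\infty)$ and $k\in[0,\infty]$ be deterministic and possibly dependent on $n$. Put $N=\min(n_1+s,n_2+k)$ and suppose $r^2=p/N+1/n_1$ is bounded. Then*
$$\hat\theta_1(s,k)=\theta_1^*+A(S_1+sFS_2)+o_P(r).\tag{2}$$
*The asymptotic MSE is*
$$R(s,k)=\|\theta_1^*-\theta_1\|^2+\operatorname{tr}\big[A^2(B_{11}+2sB_{12}F+s^2FB_{22}F)\big],$$
*in the sense that, with $\rho^2=r^2+R(s,k)$,*
$$\lim_{L\to\infty}\limsup_n\ \rho^{-2}\Big|\mathbb E\min\{\|\hat\theta_1-\theta_1\|^2,L\rho^2\}-R(s,k)\Big|=0 .$$
*If $p\to\infty$, then also $\|\hat\theta_1-\theta_1\|^2=R(s,k)+o_P(\rho^2)$.*

The theorem allows $p>n_1$ and does not require the error to vanish. We first specialize it to the small-error setting of the earlier result.

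**Corollary 4.2 (Comparison at a Shared Penalty).** *In Theorem 4.1, suppose both logistic models are correct, $k<\infty$ and $r\to0$. Evaluate $m_j,\Omega_j,B_{12},A,F$ at the true parameters, so that*
$$B_{12}=n\mathbb E[\mathrm{Cov}(y_1,y_2\mid x)(x-m_1)(x-m_2)'].$$
*Let $b=F\Omega_2\theta_2$. If $\theta_2-b$, $sA\theta_1$ and $sA(\theta_1-b)$ are $O(r)$, then*
$$R(s,\infty)-R(s,k)=s^2b'A^2(2\theta_1-b)-s^2\operatorname{tr}(A^2F\Omega_2F)-2s\operatorname{tr}(A^2B_{12}F)+o(r^2).\tag{3}$$

When $B_{12}=0$ and the Hessians commute, positivity of the leading expression is condition (11) of Lanners et al. [2024]. The new term can change its sign. Take $p=1$, $x\sim\mathcal N(0,1)$, $\pi_2=2\pi_1\to0$ and $\theta_1=\theta_2=(2/n_2)^{1/2}$. Couple the labels so that $y_1\le y_2$, and set $k=0$, $s=n_1$. The earlier condition reads $2/n_2>(1+o(1))/n_2$, so it holds. Yet (3) equals $-(1+o(1))/(4n_2)$, and CET is worse than ridge.

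### 4.2 A SHARP THRESHOLD FOR TUNED CET

We now consider a bounded number of rare events per feature. As in Dobriban and Wager [2018], the slopes have a random orientation.

**Assumption B.** The matrix $\vartheta=(\vartheta_1,\vartheta_2)\in\mathbb R^{p\times2}$ has independent $\mathcal N(0,G/p)$ rows, for a fixed $G\succ0$. The law of $x$ does not depend on $\vartheta$. With probability tending to one, Assumption A holds conditionally on $\vartheta$. In probability,
$$\|\theta_j-\vartheta_j\|\to0,\qquad p/n_j\to\gamma_j,\qquad\pi_2\to0,\qquad n_{12}/n_2\to\tau,$$
for constants $0\le\gamma_2<\gamma_1<\infty$ and $\tau$.

Thus $G_{jl}$ is the limit of $\theta_j'\theta_l$, and $\tau\le\gamma_2/\gamma_1$ is the limit of $P(y_1=1\mid y_2=1)$. Write $\langle\cdot\rangle$ for the average over the eigenvalues $\lambda$ of $\Sigma$, and define
$$V=\begin{pmatrix}\gamma_1&\gamma_1\tau\\ \gamma_1\tau&\gamma_2\end{pmatrix},\qquad q_\lambda(h)=(h-\iota)'G(h-\iota)+\frac{h'Vh}\lambda,\qquad\Delta=G_{12}-\tau G_{11},$$
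$$Q(u,v)=\Big\langle q_\lambda\Big(\frac\lambda{\lambda+u},\frac{u\lambda}{(\lambda+u)(\lambda+v)}\Big)\Big\rangle,\qquad R_{\rm ridge}=\Big\langle\frac{G_{11}\gamma_1}{\lambda G_{11}+\gamma_1}\Big\rangle .$$

**Theorem 4.3 (Tuned CET vs. Tuned Ridge).** *Under Assumption B, the following hold.*

*(a) Uniformly over $s,k\in[0,\infty]$,*
$$\|\hat\theta_1(s,k)-\theta_1\|^2=Q(s/n_1,k/n_2)+o_P(1).$$
*The smallest squared error over all ridge penalties is $R_{\rm ridge}+o_P(1)$.*

*(b) If $\Delta\le0$, then $\inf_{s,k}\|\hat\theta_1(s,k)-\theta_1\|^2=R_{\rm ridge}+o_P(1)$. If $\Delta>0$, there are constants $u,v,\delta>0$ such that $\|\hat\theta_1(un_1,vn_2)-\theta_1\|^2\le R_{\rm ridge}-\delta$ with probability tending to one.*

*(c) Joint CET improves on $R_{\rm ridge}$ by a positive constant, with probability tending to one, for some fixed $s/n_1\ge0$ and $k/n_1>0$ if and only if $\Delta>0$.*

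Below the threshold, two-step CET cannot help even if its penalties are chosen with knowledge of $\theta_1$. A patient who has both events contributes the same noise to both fits, so tethering pulls the rare-event fit toward part of its own error. The shared signal must outweigh this effect.

### 4.3 OPTIMALITY AMONG ALL ESTIMATORS

Let $R_{\rm opt}=\langle\min_{h\in\mathbb R^2}q_\lambda(h)\rangle$, so that $R_{\rm opt}\le\inf_{u,v}Q(u,v)$.

**Theorem 4.4 (Optimal Tethering).**

*(a) Under Assumption B, $\|\hat\theta_{\rm OC}-\theta_1\|^2=R_{\rm opt}+o_P(1)$, and*
$$R_{\rm ridge}-R_{\rm opt}=\Delta^2\Big\langle\Big(\frac{\gamma_1}{\lambda G_{11}+\gamma_1}\Big)^2\big[(G+V/\lambda)^{-1}\big]_{22}\Big\rangle.\tag{4}$$

*(b) For every sequence $(n,p,\Sigma)$ and all $(G,\gamma_1,\gamma_2,\tau)$ allowed above, there is a model satisfying Assumption B (for some $K$) and a constant $L$ such that every estimator $T$ satisfies*
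$$\mathbb E\min\{\|T-\theta_1\|^2,L\}\ge R_{\rm opt}-o(1).$$
*This holds even if $T$ knows the entire model except $\vartheta$. When $\tau=0$, both logistic models are correct in this construction.*

The overlap-corrected estimator is therefore asymptotically at least as accurate as the best-tuned two-step CET, and it strictly beats ridge whenever $\Delta\ne0$. At $\Delta=0$, no method beats ridge in the worst case.

The gain over two-step CET can be an arbitrarily large factor. Take $\Sigma=I$ and $\gamma_2=0$, and let $G$ approach $\left(\begin{smallmatrix}4&2\\2&1\end{smallmatrix}\right)$. The choice $h=(0,2)$ shows that $R_{\rm opt}\to0$. Two-step CET has $h_1,h_2\ge0$ and $h_1+h_2\le1$, so its limiting error is at least $\min_{h_1}\{(1-h_1)^2+\gamma_1h_1^2\}=\gamma_1/(1+\gamma_1)$.

## 5 CONCLUSION

We have determined when tethering improves on ridge LR, and how much any method can gain from the common event.

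**Choosing Surrogate Events.** Shared risk factors help tethering, while shared cases raise the similarity it requires. The threshold $\tau$ can be estimated by $\hat n_{12}/\hat n_2$ before any model is fitted.

**Limitations & Future Work.** Our results are asymptotic and assume well-conditioned features. Theorems 4.3 and 4.4 require randomly oriented slopes and $\pi_2\to0$, although $\pi_2/\pi_1$ may diverge. Theorem 4.1 requires neither. The lower bound is a worst-case statement, and for $\tau>0$ its marginal models are not exactly logistic. We leave open whether exact logistic margins permit a further gain in that case.

## A PROOFS FOR THEOREMS IN SECTION 4

Constants $c,C>0$ do not depend on $n$. We write $\mathbb E_x$ for expectation over a fresh $x$ and $\mathbb P_n$ for the sample average. The eigenvalues of $\Sigma$ lie in $[1/K,2K]$.

We use two standard facts, valid because $p/n\to0$ [Vershynin, 2018, Chapters 4 and 8]:

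- Empirical frequencies converge uniformly over classes of sets with VC dimension $O(p)$.
- For sub-Gaussian features, $\|\mathbb P_n\tilde x\tilde x'-\mathbb E\tilde x\tilde x'\|=o_P(1)$.

### A.1 PRELIMINARY LEMMAS

Let $\psi(\theta)=\log\mathbb Ee^{\theta'x}$. For bounded $\theta$, the tilted density $e^{\theta'x-\psi(\theta)}$ is bounded in $L^2$. The derivatives of $\psi$ are cumulants under this density. By Cauchy–Schwarz, the first four are therefore bounded as multilinear forms on every fixed ball.

**Lemma A.1 (Curvature).** *Fix $L$. Uniformly over $|\alpha-\log\pi_j|+\|\theta\|\le L$, the matrix $\sum_i\sigma'(\alpha+\theta'x_i)\tilde x_i\tilde x_i'$ is at least $cn_jI$ with probability tending to one. Its expectation lies between $cn_jI$ and $Cn_jI$, and $\nabla^2\psi(\theta)\succeq cI$.*

*Proof.* By the Paley–Zygmund and Chebyshev inequalities, there are $c_0,C_0>0$ such that
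$$P(|v'\tilde x|\ge c_0,\ |\theta'x|\le C_0)\ge2c_0$$
for all unit $v$ and $\|\theta\|\le L$. These sets have VC dimension $O(p)$, so with probability tending to one all their empirical frequencies exceed $c_0$. On them, $\sigma'(\alpha+\theta'x)\ge c\pi_j$ and $e^{\theta'x-\psi(\theta)}\ge c$. This gives the three lower bounds. The upper bound follows from $\sigma'(t)\le e^t$. ∎

We use the lemma as follows. Suppose a penalized objective has gradient of norm $\delta_nn_j$ at a point in such a region, with $\delta_n=o_P(1)$. By strong convexity on a unit ball around that point, with probability tending to one a unique global minimizer exists, and it lies within $O_P(\delta_n)$ of the point. The same holds for population objectives.

*Centers.* For $s>0$, the map $J_{j,s}$ and its population version are proximal maps of convex functions, hence 1-Lipschitz. The population version fixes $\theta_j$, so a bounded anchor gives a bounded slope $\theta^*$.

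The intercept equation is $\mathbb E\sigma(\alpha^*+x'\theta^*)=\pi_j$. It gives $\pi_j\le Ce^{\alpha^*}$ and, by Chebyshev, $\frac34\sigma(\alpha^*-C)\le\pi_j\le\frac12$. Thus $e^{\alpha^*}\asymp\pi_j$. It follows that $\|m_j\|\le C$ and $cn_jI\preceq\Omega_j\preceq Cn_jI$.

*Sums.* Call $U=\sum_i\zeta_i$ an *$N$-sum* if $\zeta_i=\zeta(x_i,y_{i1},y_{i2})$ is centered and
$$\mathrm{Cov}(U)\preceq CI/N,\qquad n\mathbb E\|\zeta_1\|^4\le Cp^2/N^3,\qquad\|\zeta_i\|\le C\|\tilde x_i\|/N .$$
This class is closed under addition and under multiplication by bounded deterministic matrices. Every $N$-sum satisfies
$$\mathbb E\|U\|^2\le\frac{Cp}N,\qquad\mathrm{Var}\|U\|^2\le n\mathbb E\|\zeta_1\|^4+2\|\mathrm{Cov}\,U\|_F^2\le C\frac{p^2}{N^2}\Big(\frac1N+\frac1p\Big).\tag{5}$$
By Assumption A and Cauchy–Schwarz, $\mathbb E[|e_j|^qf(x)]\le C\pi_j\|f\|_{L^2}$ for $q\ge1$, and likewise with $y_j$ in place of $e_j$. Hence $S_j/N'$ is an $N$-sum whenever $N'\ge\max(N,n_j)$.

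*Weighted second moments.* If $p\to\infty$ and $\|g\|_{L^2}\le C$, then
$$\big\|\mathbb E[g(x)xx']-\mathbb E[g(x)]\Sigma\big\|_F=o(\sqrt p),\tag{6}$$
uniformly in $g$. Indeed, this matrix has bounded operator norm. By duality and the condition on quadratic forms, its nuclear norm is at most $Cp\sqrt{\epsilon_p}$. Its squared Frobenius norm is at most the product of the two.

The next lemma is a version of the near-linearity along random directions studied by Hall and Li [1993].

**Lemma A.2 (Linearity Along Random Directions).** *Let $p\to\infty$ and let $\theta$ be bounded and deterministic. Let $U=\sum_i\zeta_i$ be a sum of centered i.i.d. vectors with $\mathrm{Cov}(U)\preceq CI/p$ and $\sum_i\mathbb E\|\zeta_i\|^4\to0$. Then*
$$\nabla\psi(\theta+U)-\nabla\psi(\theta)-\nabla^2\psi(\theta)U=o_P(1).$$

*Proof.* Let $\phi$ range over a fixed ball and put $\mu=\nabla\psi(\phi)$. By (6), $\|\nabla^2\psi(\phi)-\Sigma\|_F=o(\sqrt p)$. For symmetric $M$ with $\|M\|\le1$, writing $\mathbb E_\phi$ for the tilted expectation,
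$$\nabla^3\psi(\phi)[M]=\mathbb E_\phi\big[(x-\mu)(x'Mx-\operatorname{tr}M\Sigma-2\mu'Mx)\big].$$
By Cauchy–Schwarz, this vector has norm at most $C(p\sqrt{\epsilon_p}+1)=o(p)$.

Let $U_i$ be the partial sums. By Doob's inequality, $\max_i\|U_i\|\le L$ with probability at least $1-C/L^2$. On that event, Taylor's theorem writes the quantity in the lemma as
$$\sum_i\chi_i\{\nabla^2\psi(\theta+U_{i-1})-\nabla^2\psi(\theta)\}\zeta_i+\frac12\sum_i\chi_i\nabla^3\psi(\theta+U_{i-1})[\zeta_i\zeta_i']+O\Big(\sum_i\|\zeta_i\|^3\Big),$$
where $\chi_i=\mathbf 1\{\|U_{i-1}\|\le L\}$.

The first sum is a martingale with second moment $o(p)\cdot C/p$. In the second, the conditional means have total norm $o(p)\cdot C/p$, and the remaining martingale has second moment at most $C\sum_i\mathbb E\|\zeta_i\|^4\to0$. Finally, $\sum_i\mathbb E\|\zeta_i\|^3\to0$ by Cauchy–Schwarz. Letting $L\to\infty$ completes the proof. ∎

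### A.2 EXPANSION OF A SINGLE FIT

**Proposition A.3.** *Fix a label $j$, a penalty $s\in[0,\infty)$ and a bounded deterministic anchor $\phi$. Let $(\alpha^*,\theta^*)$ be the resulting center, and define $\eta,w,e,m,\Omega,S$ there as in (1). Let $W$ be a random vector for which $U=(\Omega+sI)^{-1}(S+sW)$ is an $N$-sum, with $N\to\infty$. Suppose $r^2=p/N+1/n_j$ is bounded and $\pi_jr\to0$. Then*
$$J_{j,s}\big(\phi+W+o_P(r)\big)=\theta^*+U+o_P(r).$$

*Proof.* By the Lipschitz property, we may take the anchor to be $\phi+W$. Write $\pi=\pi_j$. Passing to subsequences leaves two cases:

- (I) $r\to0$.
- (II) $r$ is bounded below, so that $p\asymp N\to\infty$ and $\pi\to0$.

Put $H=n\mathbb E[w\tilde x\tilde x']$ and $T=(T_0,U)$, where $T_0=\sum_ie_i/(n\mathbb Ew)-m'U$. Then $T=O_P(r)$. The population equations are $\mathbb Ee=0$ and $n\mathbb E[ex]=s(\theta^*-\phi)$. They give
$$HT=\Big(\sum_ie_i,\ m\sum_ie_i+\Omega U\Big)=\sum_ie_i\tilde x_i-\big(0,\ s(\theta^*+U-\phi-W)\big).\tag{7}$$
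Choose $\kappa=T_0$ in case (I) and $\kappa=\psi(\theta^*)-\psi(\theta^*+U)$ in case (II). In both cases $\kappa=O_P(r)$. Let
$$d(x)=\sigma(\eta+\kappa+U'x)-\sigma(\eta).$$
By (7), the gradient of the penalized objective at $(\alpha^*+\kappa,\theta^*+U)$ is $n\mathbb P_n[d\tilde x]-HT$. By Lemma A.1, it suffices to prove
$$\mathbb E_x[d\tilde x]-HT/n=o_P(\pi r),\tag{8}$$
$$(\mathbb P_n-\mathbb E_x)[d\tilde x]=o_P(\pi r).\tag{9}$$

*Proof of (8).* In case (I),
$$|d-wT'\tilde x|\le C\pi e^{|x'\theta^*|+|T'\tilde x|}(T'\tilde x)^2 .$$
Testing against unit vectors shows that the left side of (8) is $O_P(\pi r^2)$.

In case (II), both $\sigma(t)$ and $\sigma'(t)$ are within $2e^{2t}$ of $e^t$. With $\pi^*=e^{\alpha^*+\psi(\theta^*)}\asymp\pi$, our choice of $\kappa$ gives
$$\mathbb E_x[d\tilde x]=\pi^*\big(0,\nabla\psi(\theta^*+U)-\nabla\psi(\theta^*)\big)+O_P(\pi^2).$$
Similarly $\Omega/n=\pi^*\nabla^2\psi(\theta^*)+O(\pi^2)$ in operator norm, and $\mathbb P_ne=O_P(\pi/\sqrt{n_j})$. Equation (7) and Lemma A.2 now give (8).

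*Proof of (9).* Here $d$ depends on the sample. Put $z=x'\theta^*$ and $t=(\kappa+U'x)/r$. We first show that, for each fixed $q\ge1$,
$$\mathbb P_n\big[e^{q|z|}+|t|^q+e^{qr|t|}\big]=O_P(1).\tag{10}$$
The term in $z$ has bounded expectation, and $\kappa/r=O_P(1)$. Split $U'x_i=(U-\zeta_i)'x_i+\zeta_i'x_i$. We have
$$\max_i\|U-\zeta_i\|\le\|U\|+\Big(\sum_i\|\zeta_i\|^2\Big)^{1/2}=O_P(r).$$
Since $U-\zeta_i$ is independent of $x_i$, the variable $\mathbf 1\{\|U-\zeta_i\|\le Lr\}(U-\zeta_i)'x_i/r$ is uniformly sub-Gaussian for each fixed $L$. This controls the first part.

For the second part, $|\zeta_i'x_i|\le C\|\tilde x_i\|^2/N$, which has $L^q$ norm $O(p/N)=O(r)$. With an independent standard Gaussian vector $g$, for each fixed $q$ and large $n$,
$$\mathbb Ee^{q\|x\|^2/N}=\mathbb Ee^{\sqrt{2q/N}\,g'x}\le(1-4Kq/N)^{-p/2}=O(1).$$
Markov's and Hölder's inequalities prove (10). The same bound holds with $\mathbb E_x$ in place of $\mathbb P_n$, by sub-Gaussianity.

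Write $d/(\pi r)=f(z,t)$, so that $|f(z,t)|\le Ce^{|z|}|t|e^{r|t|}$. Let $f_L$ be $f$ with both arguments clipped to $[-L,L]$. Then
$$(f-f_L)^2\le Ce^{2|z|+2r|t|}t^2(|z|+|t|)/L.$$
By (10), Cauchy–Schwarz and $\|\mathbb P_n\tilde x\tilde x'\|=O_P(1)$, replacing $f$ by $f_L$ changes $(\mathbb P_n-\mathbb E_x)[f\tilde x]$ by at most $L^{-1/2}O_P(1)$, uniformly in $L$.

For fixed $L$, the function $f_L$ is bounded and Lipschitz in $t$, uniformly in $n$. For fixed bounded $a,v\in\mathbb R^{p+1}$, the variable $f_L(z,a'\tilde x)v'\tilde x$ is therefore sub-Gaussian. Its sample mean deviates from its expectation by more than $\delta$ with probability at most $2e^{-cn\delta^2}$.

A $\delta$-net of a fixed ball of pairs $(a,v)$ has $e^{O(p)}=e^{o(n)}$ points. Moving to the net costs at most $C\delta(1+\|\mathbb P_n\tilde x\tilde x'\|)$. The convergence is thus uniform over the ball, and it applies to $a=(\kappa,U)/r=O_P(1)$. Letting $L\to\infty$ proves (9). ∎

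### A.3 PROOFS OF THEOREM 4.1 AND COROLLARY 4.2

*Proof of Theorem 4.1.* If $k<\infty$, apply Proposition A.3 to label 2 with $\phi=W=0$ and scale $n_2+k$. This gives $J_{2,k}(0)=\theta_2^*+FS_2+o_P(r)$, which also holds trivially for $k=\infty$.

Next apply it to label 1 with $\phi=\theta_2^*$ and $W=FS_2$. Since $\|A\|\le C/(n_1+s)$ and $\|sAF\|\le C/(n_2+k)$, the vector $U=A(S_1+sFS_2)$ is an $N$-sum. In each application the scale is at least $n_j$, so the corresponding rate satisfies $\pi_j^2r^2\le2p/n\to0$. This proves (2).

Let $Y=\|\theta_1^*-\theta_1+U\|^2$. Then $\mathbb EY=R(s,k)$, and the squared error is $Y+o_P(\rho^2)$. By (5), $\mathbb EY^2\le C\rho^4$, so $Y/\rho^2$ is uniformly integrable. This gives the MSE statement. If $p\to\infty$, then (5) and $\mathrm{Cov}(U)\preceq CI/N$ give $\mathrm{Var}(Y)=o(\rho^4)$. ∎

*Proof of Corollary 4.2.* Suppose an anchor $\phi$ satisfies $\delta=-s(\Omega_j+sI)^{-1}(\theta_j-\phi)=O(r)$. By Taylor's theorem, the penalized population gradient at $(\alpha_j-m_j'\delta,\theta_j+\delta)$ is $O(n_jr^2)$. Lemma A.1 places the center within $O(r^2)$ of this point. Applying this to both steps gives
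$$\theta_2^*=b+O(r^2),\qquad\theta_1^*-\theta_1=-sA(\theta_1-b)+O(r^2).$$
The ridge bias is likewise $-sA\theta_1+O(r^2)$.

Moving the centers by $O(r)$ changes $\Omega_j$ by $O(rn_j)$ and $B_{jl}$ by $O(r\sqrt{n_jn_l})$ in operator norm. The variance terms thus change by $O(rp/N)=o(r^2)$. At the true parameters $B_{jj}=\Omega_j$, and subtracting the two MSEs gives (3). ∎

### A.4 PROOF OF THEOREM 4.3

Under Assumption B we apply the preceding results conditionally on $\vartheta$, passing to subsequences along which the assumed limits hold almost surely.

Call $X$ *linear with weights $h$* if
$$X=h_1(\Sigma)Z_1+h_2(\Sigma)Z_2+o_P(1)$$
for bounded deterministic functions $h_1,h_2$.

**Lemma A.4.** *Let $X$ be linear with weights $h$.*

*(i) $\|X-\theta_1\|^2=\langle q_\lambda(h(\lambda))\rangle+o_P(1)$. Also $Z'Z=G+\langle1/\lambda\rangle V+o_P(1)$.*

*(ii) If $s$ depends only on $\vartheta$ and $s/n_j\to u\in[0,\infty)$ in probability, then*
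$$J_{j,s}(X)=(\Sigma+uI)^{-1}(\Sigma Z_j+uX)+o_P(1).$$

*Proof.* Let $\Xi_j=n_j^{-1}\sum_i(y_{ij}x_i-\mathbb E[y_jx])$, which is an $n_1$-sum. At any bounded center, $S_j/n_j-\Xi_j$ is the centered sum of the vectors $-\{\sigma(\eta_{ij})x_i+e_{ij}m_j\}/n_j$. Its second moment is at most $C(p/n+1/n_j)\to0$.

By (6) and $\pi_j\to0$, we have $\|\Omega_j/n_j-\Sigma\|_F=o(\sqrt p)$. A deterministic matrix of Frobenius norm $o(\sqrt p)$ maps an $n_1$-sum to $o_P(1)$. So, for any $n_1$-sum $W$,
$$(\Omega_j+sI)^{-1}(S_j+sW)=(\Sigma+uI)^{-1}(\Xi_j+uW)+o_P(1).\tag{11}$$
With $s=0$, Proposition A.3 shows that $Z_j$ exists with probability tending to one and that
$$Z_j=\vartheta_j+\Sigma^{-1}\Xi_j+o_P(1).$$
Thus $X=\phi+W+o_P(1)$, where $\phi=\sum_lh_l(\Sigma)\vartheta_l$ and $W=\sum_lh_l(\Sigma)\Sigma^{-1}\Xi_l$.

(i) Apply (6) to $g=\mathbb E[y_jy_l\mid x]/\sqrt{\pi_j\pi_l}$, which is bounded in $L^2$ by Cauchy–Schwarz. It shows that $\mathrm{Cov}(\Xi_j,\Xi_l\mid\vartheta)=V_{jl}\Sigma/p$, up to an error of nuclear norm $o_P(1)$. By (5),
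$$\|W\|^2=\langle h'Vh/\lambda\rangle+o_P(1).$$
The Gaussian quadratic form $\|\phi-\vartheta_1\|^2$ has mean $\langle(h-\iota)'G(h-\iota)\rangle$ and variance $O(1/p)$. The cross term has conditional mean zero and conditional variance $O_P(1/p)$. This proves the first claim. The same calculation for $\|Zh\|^2$, with $h$ constant, proves the second.

(ii) Let $\theta^*$ be the center for the anchor $\phi$, and let $\mu_j=\mathbb E[x\mid y_j=1]$. Replacing $\sigma$ by the exponential in the population equations gives
$$\nabla\psi(\theta^*)+u(\theta^*-\phi)=\mu_j+o_P(1),\qquad\nabla\psi(\theta_j)=\mu_j+o_P(1).$$
Put $\theta^\circ=(\Sigma+uI)^{-1}(\Sigma\vartheta_j+u\phi)$. Both $\vartheta_j$ and $\theta^\circ$ are centered Gaussian vectors with covariance $O(1/p)$. Each is distributed as a sum of $p$ i.i.d. pieces that satisfies Lemma A.2. That lemma, at $\theta=0$, yields
$$\nabla\psi(\vartheta_j)=\Sigma\vartheta_j+o_P(1),\qquad\nabla\psi(\theta^\circ)=\Sigma\theta^\circ+o_P(1).$$
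Hence $\theta^\circ$ solves the equation for $\theta^*$ up to $o_P(1)$. Since $\nabla^2\psi\succeq cI$ on fixed balls, $\theta^*=\theta^\circ+o_P(1)$. Proposition A.3 with $N=n_1$, together with (11), completes the proof. ∎

*Proof of Theorem 4.3.* (a) For fixed finite $u=s/n_1$ and $v=k/n_2$, apply Lemma A.4(ii) twice and then Lemma A.4(i).

For uniformity, note that $\|J_{j,s}(\phi)-Z_j\|\le\|\phi-Z_j\|$. All fits are therefore bounded by a single $O_P(1)$ variable. For small $\epsilon>0$, the following three estimates hold with arbitrarily high limiting probability.

- If $s\le\epsilon n_j$, the penalized gradient at the unpenalized fit has norm at most $C\epsilon n_j$. Lemma A.1 gives $\|J_{j,s}(\phi)-Z_j\|\le C\epsilon$.
- If $0<s<\bar s\le\infty$, the first-order conditions give $J_{j,s}(\phi)=J_{j,\bar s}\big(\phi+(1-s/\bar s)(J_{j,s}(\phi)-\phi)\big)$. Hence
$$\|J_{j,s}(\phi)-J_{j,\bar s}(\phi)\|\le(1-s/\bar s)\|J_{j,s}(\phi)-\phi\|.$$
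- For a linear anchor $X$, Lemma A.4(ii) gives $\|J_{j,n_j/\epsilon}(X)-X\|\le C\epsilon$.

Take a finite grid consisting of $0$ and points from $\epsilon$ to $1/\epsilon$ with successive ratios at most $1+\epsilon$. Round $v$ down to the grid, and then $u$. By these estimates and the Lipschitz dependence on the anchor, the fit moves by at most $C\epsilon$. The function $Q$ also changes by $O(\epsilon)$. Convergence on the grid therefore implies uniform convergence.

Ridge has $h_2=0$. The function $q_\lambda(\cdot,0)$ is minimized at
$$a_\lambda=\frac{\lambda G_{11}}{\lambda G_{11}+\gamma_1}.$$
The single choice $u=\gamma_1/G_{11}$ attains this for every $\lambda$, and $\langle q_\lambda(a_\lambda,0)\rangle=R_{\rm ridge}$.

(b) Since $a_\lambda\gamma_1/\lambda=(1-a_\lambda)G_{11}$,
$$\nabla q_\lambda(a_\lambda,0)=\big(0,\ -2(1-a_\lambda)\Delta\big).\tag{12}$$
If $\Delta\le0$, convexity gives $q_\lambda(h)\ge q_\lambda(a_\lambda,0)$ whenever $h_2\ge0$. Every two-step fit has $h_2\ge0$, so $Q\ge R_{\rm ridge}$.

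If $\Delta>0$, take $u=\gamma_1/G_{11}$ and $v$ large. Then $h_1=a_\lambda$ and $h_2\asymp1/v$, uniformly in $\lambda$. Hence $Q(u,v)\le R_{\rm ridge}-c\Delta/v+C/v^2$, which gives the claim.

(c) Put $\omega=s/(s+k)<1$. The joint fit is the fixed point of the $\omega$-contraction
$$(\theta,\phi)\mapsto\big(J_{1,s+k}(\omega\phi),\ J_{2,s+k}(\omega\theta)\big).$$
Let $u_j=\lim(s+k)/n_j$ and $t_j=u_j/(\lambda+u_j)$. Replace each $J$ by its linear form from Lemma A.4(ii) and solve for the fixed point. The solution is a pair of linear vectors, the first of which has weights
$$h=\frac{\big(1-t_1,\ \omega t_1(1-t_2)\big)}{1-\omega^2t_1t_2}.$$
The true contraction moves this pair by $o_P(1)$, so the joint fit lies within $o_P(1)$ of it.

Again $h_2\ge0$, which rules out improvement when $\Delta\le0$. If $\Delta>0$, take $u_1=\gamma_1/G_{11}$ and $\omega$ small. Then $h_1=a_\lambda+O(\omega^2)$ and $h_2\asymp\omega$, so (12) gives a strict improvement. ∎

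### A.5 PROOF OF THEOREM 4.4

*Proof of (a).* The minimizer of $q_\lambda$ is $h^*(\lambda)=(G+V/\lambda)^{-1}G\iota$, and
$$\min_hq_\lambda(h)=\big[G-G(G+V/\lambda)^{-1}G\big]_{11}.\tag{13}$$
The Hessian of $q_\lambda$ is $2(G+V/\lambda)$, so (4) follows from (12).

Chebyshev's inequality gives $\hat V\to V$, and Lemma A.4(i) then gives $\hat G\to G$, both in probability. Thus $\hat h\to h^*$ uniformly on $[1/(2K),3K]$. Since $\|\hat\Sigma-\Sigma\|=o_P(1)$, polynomial approximation of $h^*$ shows that $\|\hat h_j(\hat\Sigma)-h_j^*(\Sigma)\|=o_P(1)$. So $\hat\theta_{\rm OC}$ is linear with weights $h^*$, and Lemma A.4(i) applies. ∎

*Proof of (b).* We construct a model in which the case sums $\sum_iy_{ij}x_i$ are sufficient given the features, and then bound its Fisher information.

*Construction.* Let $x\sim\mathcal N(0,\Sigma)$. Set $\bar n_j=p/\gamma_j$, except that $\bar n_2=\sqrt{np}$ if $\gamma_2=0$. Define the cell sizes
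$$\nu_{11}=\tau\bar n_2,\qquad\nu_{10}=\bar n_1-\nu_{11}\ge0,\qquad\nu_{01}=\bar n_2-\nu_{11}>0 .$$
Put
$$\Gamma=\sum_{y\ne0}\nu_y\,yy'\succ0,\qquad D=\mathrm{diag}(\bar n_1,\bar n_2),\qquad V_n=pD^{-1}\Gamma D^{-1}.$$
Then $V_n\to V$, and $D\Gamma^{-1}$ does not depend on $n$. Let $\beta=\vartheta D\Gamma^{-1}\in\mathbb R^{p\times2}$ and $\beta_y=\beta y$. Draw $y=(y_1,y_2)'$ from
$$P(y\mid x)\propto c_ye^{\beta_y'x},\qquad c_{00}=1,\qquad c_y=\frac{\nu_y}{n\,\mathbb E_\vartheta e^{\beta_y'\Sigma\beta_y/2}}\quad(y\ne0).$$
If $\tau=0$, use $c_{11}=c_{10}c_{01}$ instead. The labels are then conditionally independent and exactly logistic, with slopes $\vartheta_j$.

*Assumption B holds.* Each $\beta_y'\Sigma\beta_y$ concentrates around a bounded mean, so $e^{\beta_y'\Sigma\beta_y/2}$ divided by its expectation tends to one in probability. The normalizing constant of $P(y\mid x)$ is at least one and tends to one in $L^2(x)$. These facts give the second-moment condition of Assumption A, as well as
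$$n_j/\bar n_j\to1,\qquad n_{12}/n_2\to\tau,$$
$$\mathbb E[x\mid y_j=1]=\bar n_j^{-1}\sum_{y:\,y_j=1}\nu_y\Sigma\beta_y+o_P(1)=\Sigma\vartheta_j+o_P(1).$$
The population logistic gradient at $(\log\pi_j-\psi(\vartheta_j),\vartheta_j)$ is therefore $o_P(n_j)$. By Lemma A.1, whose proof does not use part 3 of Assumption A, the slope $\theta_j$ exists with probability tending to one and equals $\vartheta_j+o_P(1)$.

*Information.* The Fisher information for $\operatorname{vec}\beta$ is
$$n\mathbb E_x[\mathrm{Cov}(y\mid x)\otimes xx']\preceq n\sum_{y:\,\nu_y>0}c_y\,e^{\beta_y'\Sigma\beta_y/2}\;yy'\otimes(\Sigma+\Sigma\beta_y\beta_y'\Sigma).$$
For $\tau>0$, this uses $\mathrm{Cov}(y\mid x)\preceq\mathbb E[yy'\mid x]$. For $\tau=0$, the conditional covariance is diagonal and each variance is at most the corresponding odds.

Under the prior tilted by $e^{\beta_y'\Sigma\beta_y/2}$, the vector $\beta_y$ is centered Gaussian with covariance $O(1/p)$. The prior-averaged information is thus at most $(1+o(1))\Gamma\otimes\Sigma$. In the coordinates $\operatorname{vec}\vartheta$, this bound is $(1+o(1))pV_n^{-1}\otimes\Sigma$.

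*Lower bound.* We use the multivariate van Trees inequality [Gill and Levit, 1995]. For a smooth likelihood and a Gaussian prior, it states that the Bayes error matrix of any estimator is at least the inverse of the sum of the prior precision and the prior-averaged Fisher information. Here the prior precision is $pG^{-1}\otimes I$. Taking the trace of the block for $\vartheta_1$, every bounded estimator $\bar T$ satisfies
$$\mathbb E\|\bar T-\vartheta_1\|^2\ge\Big\langle\big[(G^{-1}+(1+o(1))\lambda V_n^{-1})^{-1}\big]_{11}\Big\rangle=R_{\rm opt}-o(1).$$
The equality follows from the Woodbury identity and (13), whose right side is continuous in $V$ even when $V$ is singular.

Finally, given any $T$, let $\bar T$ be its projection onto the ball of radius $L_0=\sqrt{G_{11}}+1$. With probability tending to one, $\theta_1$ lies in this ball, and then
$$\|\bar T-\theta_1\|^2\le\min\{\|T-\theta_1\|^2,4L_0^2\}.$$
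Since $\theta_1=\vartheta_1+o_P(1)$ and $\|\bar T-\vartheta_1\|^2$ is uniformly integrable, the claim follows with $L=4L_0^2$. ∎
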